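# A Short Proof of the Optimality of Tree-Augmented Naive Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman, Geiger, and Goldszmidt showed that a maximum likelihood *tree-augmented naive Bayesian* (TAN) network on $n$ attributes can be learned from $N$ instances in time $O(n^2N)$ by computing a spanning tree. The usual proofs first find the best parameters for every structure and then compare the structures. In this paper we compare the learned network directly with an arbitrary competitor. Their likelihood ratio has two factors. One is at most 1 by the choice of the tree. The other is a product of nonnegative numbers whose mean is at most 1. The proof needs no entropy identities, no chain rule, and no preliminary result on parameter estimation. Its only analytic ingredient is one use of the inequality of arithmetic and geometric means, which is itself a special case of the theorem.

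## 1. Introduction

A probabilistic classifier predicts the class of an instance from a model fitted to labeled data. In the *naive Bayesian* model, each attribute depends on the class alone. A TAN model lets it depend on one other attribute as well, provided that these extra dependencies form a tree. Building on Chow and Liu (1968) and Geiger (1992), Friedman, Geiger, and Goldszmidt (1997, Theorem 2) proved that the most likely TAN model can be found without search: one weights each pair of attributes by its conditional mutual information given the class, and takes a heaviest spanning tree.

Their proof splits the log likelihood over the conditional probability tables and uses the fact that frequencies are the best parameters for each table. It then converts the resulting score into entropies, converts these into mutual informations, and applies the chain rule. Geiger's earlier calculation is more direct, but it covers only networks whose parameters have already been set to the frequencies. Must we solve the estimation problem for every structure before we can show that one network is best?

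We show that a single comparison suffices. Each time a competing network uses a parameter on a training instance, we divide that parameter by the corresponding frequency. When these ratios are added, the counts cancel, and their mean is seen to be at most 1. Hence so is their product. What remains of the likelihood ratio is, by the definition of the weights, determined by the difference between the weights of the two trees.

Section 2 states the learning problem and the procedure. Section 3 proves the theorem, for arbitrary competing parameters and with the time bound. Section 4 credits the ingredients and compares the proof with earlier ones, and Section 5 concludes. Appendix A recalls the standard spanning tree algorithm, so that no step depends on a citation.

## 2. Learning tree-augmented networks

Let $C$ be the class variable and $A_1,\ldots,A_n$ the attributes, each with finitely many values. An *instance* is a tuple $\mathbf u=(c,a_1,\ldots,a_n)$, and the *training set* $D$ is a list of $N\ge 1$ instances. Sums and products over $\mathbf u\in D$ count repetitions. We write $\hat P$ for the distribution given by the frequencies in $D$. Logarithms are natural, and $\log 0=-\infty$.

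A function $\pi:\{1,\ldots,n\}\to\{0,\ldots,n\}$ *defines a tree* if exactly one index, the root, is mapped to 0, and iterating $\pi$ from any index leads to 0. The pairs $\{i,\pi(i)\}$ with $\pi(i)>0$ are then the $n-1$ edges of a spanning tree. So that the root needs no separate treatment, we let $A_0$ be a dummy attribute with a single value $a_0$. Conditioning on it has no effect.

A *TAN model* $B$ consists of such a function and a table for each of the $n+1$ variables $X\in\{C,A_1,\ldots,A_n\}$. The class has no parents, and the parents of $A_i$ are $A_{\pi(i)}$ and $C$. For each assignment $\Pi_x$ to the parents of $X$, the table has a row of parameters $\theta_{x|\Pi_x}\ge0$ with $\sum_x\theta_{x|\Pi_x}=1$. The distribution and log likelihood of $B$ are

$$
P_B(\mathbf u)=\theta_c\prod_{i=1}^n\theta_{a_i|a_{\pi(i)},c}\,,\qquad LL(B|D)=\sum_{\mathbf u\in D}\log P_B(\mathbf u). \tag{1}
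$$

Allowing several roots gives no further distributions, since one root can be made a parent of the others, with tables that ignore its value. The theorem below therefore also covers competitors in which the attributes form a forest.

The *weight* of a pair of attributes is their conditional mutual information given the class,

$$
w_{ij}=w_{ji}=\sum_{a_i,a_j,c}\hat P(a_i,a_j,c)\log\frac{\hat P(a_i,a_j|c)}{\hat P(a_i|c)\,\hat P(a_j|c)}\,, \tag{2}
$$

where the sum is over the triples that occur in $D$. Since $\hat P$ records frequencies, this definition can also be written as

$$
N w_{ij}=\sum_{\mathbf u\in D}\log\frac{\hat P(a_i|a_j,c)}{\hat P(a_i|c)}\,. \tag{3}
$$

Both formulas give $w_{i0}=0$. Thus $W(\pi)=\sum_{i=1}^n w_{i,\pi(i)}$ is the weight of the undirected spanning tree defined by $\pi$.

The procedure `Construct-TAN` of Friedman et al. (1997) can be stated in three steps:

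1. Evaluate $w_{ij}$ for $1\le i<j\le n$.
2. Find a spanning tree on $\{1,\ldots,n\}$ of greatest weight. Root it anywhere, and let $\sigma$ be its parent function.
3. Return the TAN model $B^*$ with parent function $\sigma$ and parameters $\hat P(x|\Pi_x)$. Rows whose parent assignment is absent from $D$ may be taken to be uniform.

For the running time, arithmetic operations, comparisons, and logarithms have unit cost. Values are coded by positive integers of magnitude $O(N)$, which includes the usual setting of fixed domains. A table is stored by listing the entries that occur in $D$.

## 3. Optimality of the learned network

### 3.1. Comparing two networks

**THEOREM 1** (Friedman, Geiger, & Goldszmidt, 1997) *For every training set $D$ of $N$ instances, the network $B^*$ returned by* `Construct-TAN` *satisfies $LL(B^*|D)\ge LL(B|D)$ for all TAN models $B$. The procedure can be carried out in time $O(n^2N)$.*

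**Proof:** Let $B$ have parent function $\pi$ and arbitrary parameters $\theta$. For each $\mathbf u\in D$ and each of the $n+1$ variables $X$, set

$$
z_X(\mathbf u)=\frac{\theta_{x|\Pi_x}}{\hat P(x|\Pi_x)}\,,
$$

where $x$ and $\Pi_x$ are the values that $\mathbf u$ gives to $X$ and to its parents in $B$. Every frequency evaluated at an instance of $D$ is positive, so these numbers are defined. Let $Z$ be the product of all $(n+1)N$ of them.

By Equation 1,

$$
\frac{P_B(\mathbf u)}{P_{B^*}(\mathbf u)}=\prod_X z_X(\mathbf u)\cdot\prod_{i=1}^n\frac{\hat P(a_i|a_{\pi(i)},c)}{\hat P(a_i|a_{\sigma(i)},c)}\,.
$$

Take logarithms and sum over $D$. By Equation 3, the $i$th fraction contributes $N(w_{i,\pi(i)}-w_{i,\sigma(i)})$, so

$$
LL(B|D)-LL(B^*|D)=\log Z+N\bigl(W(\pi)-W(\sigma)\bigr). \tag{4}
$$

Step 2 ensures that $W(\pi)\le W(\sigma)$. To bound $Z$, note that each pair $(x,\Pi_x)$ occurs $N\hat P(\Pi_x)\hat P(x|\Pi_x)$ times in $D$. Since the rows of $\theta$ sum to 1,

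$$
\sum_{\mathbf u\in D}z_X(\mathbf u)=N\sum_{(x,\Pi_x)\text{ occurring in }D}\hat P(\Pi_x)\,\theta_{x|\Pi_x}\le N. \tag{5}
$$

The factors of $Z$ thus have mean at most 1, and $0\le z\le e^{z-1}$ gives

$$
Z\le\exp\sum_X\sum_{\mathbf u\in D}\bigl(z_X(\mathbf u)-1\bigr)\le1. \tag{6}
$$

Neither term on the right of Equation 4 is positive, which proves optimality.

For the time bound, fix $i$ and $j$. Three stable bucket sorts group the instances by $(a_i,a_j,c)$ in time $O(N)$, and so label each instance with the count of its triple. The counts of $(a_i,c)$, $(a_j,c)$, and $c$ are found in the same way. Equation 3 then yields $w_{ij}$ in time $O(N)$, so Step 1 takes $O(n^2N)$. Step 2 takes $O(n^2)$ by Prim's algorithm (Appendix A). Step 3 takes $O(nN)$ by the same counting. ■

The time bound holds for all $n$ and $N$. The original proof uses an $O(n^2\log n)$ spanning tree algorithm and therefore assumes $N>\log n$.

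### 3.2. Equality and special cases

The same comparison identifies every optimal network.

**COROLLARY 1** *A TAN model maximizes the likelihood if and only if its tree has greatest weight and $\theta_{x|\Pi_x}=\hat P(x|\Pi_x)$ for every pair $(x,\Pi_x)$ that occurs in $D$.*

**Proof:** The model is optimal exactly when both terms on the right of Equation 4 vanish. Since $z<e^{z-1}$ for $z\ne1$, Equation 6 shows that $Z=1$ exactly when every $z_X(\mathbf u)$ equals 1. ■

When $C$ has a single value, TAN models are ordinary tree networks and $w_{ij}$ is ordinary mutual information. Theorem 1 then becomes the theorem of Chow and Liu (1968), which we have therefore proved along the way.

Suppose further that $n=1$ and that $A_1$ has $N$ values, each occurring once in $D$. The theorem now asserts that

$$
\theta_1\theta_2\cdots\theta_N\le N^{-N}\quad\text{whenever }\theta_k\ge0\text{ and }\textstyle\sum_k\theta_k=1.
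$$

After rescaling, this is the inequality of arithmetic and geometric means, which is what takes us from Equation 5 to $Z\le 1$. Any proof of the theorem thus establishes the one analytic fact that our proof uses.

## 4. Discussion

### 4.1. Related work on tree models

The reduction to a spanning tree is due to Chow and Liu (1968). The closest precedent for our argument is Geiger (1992, Section 2), who adapted their calculation to a class variable. He obtains the weights by dividing $\hat P(a_i|a_j,c)$ by $\hat P(a_i|c)$, with no use of entropy or the chain rule. The cancellation that produces the second term of Equation 4 is the same as his. His optimization ranges only over networks whose tables are conditionals of the target distribution, which is the case in which all $z_X(\mathbf u)$ equal 1.

To admit other tables, Friedman et al. (1997) state, without proof, that frequencies are optimal for a fixed structure (their Equations 4 and 5). Meilă and Jordan (2000) likewise settle the parameters before the structure when they learn mixtures of trees with a shared structure. For trees without a class variable, Bach and Jordan (2002, Theorem 1) use a Pythagorean identity for the Kullback–Leibler divergence, which they attribute to Jiroušek.

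Bhattacharyya, Gayen, Price, and Vinodchandran (2020, Lemma 3.3) give an exact identity for tree networks with arbitrary parameters. It writes the divergence as an entropy term, minus the weight of the tree, plus a weighted sum of divergences, one for each table row. Equation 4 is a relative of this identity: our $-\frac1N\log Z$, regrouped by rows, is that weighted sum.

The use of $z\le e^{z-1}$ in Equation 6 is Pólya's proof of the inequality of the means (see Steele, 2004, Chapter 2). In logarithmic form it is also a standard proof of Gibbs' inequality, that divergence is nonnegative. It is folklore that the inequality of the means gives the maximum likelihood estimate of a single multinomial distribution; Davis and Jones (1992) discuss simple derivations of that estimate. Bucket sorting and Prim's algorithm are standard.

### 4.2. What the direct comparison saves

The simplest earlier route to the full theorem that we know is Geiger's calculation, supplemented by the usual lemma on optimal parameters. Table 1 compares it, and the proof of Friedman et al., with ours.

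*Table 1.* Steps used to prove optimality over both trees and parameters.

| Step | Friedman et al. | Geiger, with the parameter lemma | Section 3.1 |
|---|---|---|---|
| Splitting the log likelihood by table rows | yes | yes | no |
| Solving a maximization problem for each row | yes | yes | no |
| Deriving the optimal score of each structure | yes | yes | no |
| Entropy identities | yes | no | no |
| Chain rule for mutual information | yes | no | no |
| Inequality needed | Gibbs', for each row | Gibbs', for each row | unweighted means, once |

The saving comes from Equation 5. Grouping the *logarithms* of the parameters by table entry leaves a weighted optimization problem in every row. Grouping the *ratios* $z_X(\mathbf u)$ cancels the conditional frequencies and leaves only the fact that rows sum to 1. The class prior, the root, zero parameters, and unobserved rows then need no separate arguments.

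Relative to the proof of Friedman et al., this removes most of the steps. Relative to Geiger's calculation with the parameter lemma, the gain is smaller: Equations 5 and 6 replace the lemma and its proof. We claim no improvement on his calculation for the restricted problem that it addresses, and no new inequality. Our contribution is to pool all the tables and instances into a single comparison.

## 5. Conclusions

The log likelihood of any TAN model differs from that of the learned model by two terms. One is nonpositive because the procedure picks a heaviest tree, and the other because nonnegative numbers with mean at most 1 have product at most 1. This proves optimality over structures and parameters together, and it describes all the maximizers. The formula for the weights that drives the comparison also gives the $O(n^2N)$ running time.

## Appendix A. Heaviest spanning trees in quadratic time

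We recall the algorithm of Prim (1957), which finds a spanning tree of greatest weight in a complete graph on $n$ vertices in time $O(n^2)$. Start with a tree $S$ consisting of one vertex, and repeatedly add a heaviest edge $e$ with exactly one end in $S$.

At every stage, $S$ is contained in some heaviest spanning tree $T$. This is clear at the start. If the next edge $e$ is not in $T$, then the path in $T$ between its ends contains an edge $f$ with exactly one end in $S$. Since $f$ is no heavier than $e$, the tree $T-f+e$ is a heaviest spanning tree that contains $S+e$.

For each vertex outside $S$, store its heaviest edge into $S$. Selecting $e$ and updating these records takes time $O(n)$, and there are $n-1$ rounds. A traversal orients the final tree from any chosen root in time $O(n)$.
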